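\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\Id}{\mathbf{I}}
\newcommand{\Fee}{\bm{\Phi}}
\newcommand{\atom}{\bm{\varphi}}
\newcommand{\Proj}{\bm{P}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{The Sparsity Gap Revisited: \\ Elementary Proofs, One Atom at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropp's sparsity gap theorems say that a generic sparse signal in an
incoherent dictionary cannot be rewritten with different atoms unless the
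number of atoms grows substantially. This note gives short, self-contained
proofs of both theorems. Under strong incoherence, it is enough to count the
multiplicity of one eigenvalue. Under weak incoherence, the Gram--Schmidt
process and a scalar tail bound replace the theory of random submatrices. The
proof reaches the stated gap factor $1+2/\rho$, where $\rho$ is the
redundancy, which the original argument does not.
\end{abstract}

\section{Introduction}

This note aims to derive the two main theorems of Tropp~\cite{Gap} from first
principles. We fix the setting and review earlier work, and then we state the
theorems and explain what is different about the proofs.

\subsection{Dictionaries and Generic Signals}

A \emph{dictionary} is an $m\times N$ matrix $\Fee$ whose columns
$\atom_1,\dots,\atom_N$, the \emph{atoms}, are unit vectors that span
$\mathbb{C}^m$. Its \emph{redundancy} and \emph{coherence} are
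$$
\rho=\norm{\Fee}^2
\quad\text{and}\quad
\mu=\max_{i\neq j}\abs{\atom_i^*\atom_j},
$$
where $\norm{\cdot}$ is the spectral norm of a matrix or the Euclidean norm of
a vector. We exclude the trivial case $\mu=0$. For a set $A$ of indices,
$\Fee_A$ is the corresponding column submatrix, $W_A$ is its range, and
$\Proj_A$ is the orthogonal projector onto $W_A$. The set $A$
\emph{represents} a signal $\bm{u}$ if $\bm{u}\in W_A$.

Let $S$ be a nonempty set whose atoms are linearly independent. A
\emph{generic signal} over $S$ is a random vector $\bm{u}=\Fee_S\bm{x}$, where
$\bm{x}$ has a density on $\mathbb{C}^S$.

\subsection{Uniqueness and Uncertainty}

If a signal has two different representations, supported on $S$ and $T$, then
$\abs{S}+\abs{T}>\mu^{-1}$; see~\cite{DH01,GN03,DE03}. When $N\geq 2m$, this
uncertainty principle certifies uniqueness only up to a sparsity level of
order $\sqrt{m}$.

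Random signals go much further, as Cand\`es and Romberg showed for spikes and
sines~\cite{CR06} and Tropp showed for general incoherent
dictionaries~\cite{Cond,Norms}. The usual hypotheses on the dictionary and the
sparsity level $s$ are
\begin{equation}\label{eqn:hyp}
\rho=\frac{N}{m},\qquad
\mu\leq\frac{\mathrm{c}}{\log N},\qquad
1\leq s\leq\frac{\mathrm{c}\,m}{\log N}.
\end{equation}
The first two conditions define a \emph{weakly incoherent tight frame}.
In~\cite{Gap}, $\mathrm{c}$ is an unspecified small absolute constant. We can
take $\mathrm{c}=10^{-4}$, with natural logarithms.

The standard way to exploit~\eqref{eqn:hyp} is to show that a random
subdictionary is well conditioned. Tropp does so with decoupling and the
noncommutative Khintchine inequality~\cite{Cond,Norms}. Chr\'etien and
Darses~\cite{CD12} give a simpler proof, based on Poissonization, tail
decoupling, and the matrix Chernoff inequality. A recent extension by
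Schnass~\cite{Sch26} uses decoupling and the matrix Freedman inequality.

\subsection{The Sparsity Gap}

Here are Theorems A and B of~\cite{Gap}. We prove them in
Sections~\ref{sec:strong} and~\ref{sec:weak}, in versions that also allow the
two representations to share atoms.

\begin{bigthm}[Strong Incoherence]\label{thm:A}
Let $\bm{u}$ be a generic signal over a linearly independent set $S$. Almost
surely, every set $T$ that is disjoint from $S$ and represents $\bm{u}$
satisfies
$$
\abs{S}+\abs{T}>\mu^{-1}\sqrt{\abs{S}}.
$$
\end{bigthm}

\begin{bigthm}[Weak Incoherence]\label{thm:B}
Assume~\eqref{eqn:hyp} and $N>2m$, and let $S$ be a uniformly random set of
$s$ atoms. With probability at least $1-3N^{-2}$, the set $S$ is linearly
independent and has the following property. If $\bm{u}$ is a generic signal
over $S$ then, almost surely, every set $T$ that is disjoint from $S$ and
represents $\bm{u}$ satisfies
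$$
\abs{T}>\left(1+\frac{2}{\rho}\right)\abs{S}.
$$
\end{bigthm}

The failure probability stated in~\cite{Gap} is $\mathrm{O}(N^{-1})$.

\subsection{Comparison with the Original Proofs}\label{sec:compare}

The only earlier arguments for these theorems that we know are those
of~\cite{Gap}. There, Theorem~\ref{thm:A} is obtained by bounding a rank with
a ratio of Schatten norms, solving a quadratic inequality, and simplifying the
root. We bound a \emph{nullity} instead, and the theorem appears at once in
its final form. The underlying comparison of eigenvalues with the Frobenius
norm is classical~\cite{Wel74,Alo03}, and it also drives Tropp's proof.

For Theorem~\ref{thm:B}, the argument in~\cite{Gap} combines a Schur
complement identity and a second rank bound with two random submatrix
estimates imported from~\cite{Norms}. Those estimates serve to show that the
atoms of $S$ are independent and that every other atom is far from $W_S$. Our
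main simplification is that this last property \emph{sustains itself} as the
atoms of $S$ are drawn one at a time (Lemma~\ref{lem:span}). We never estimate
a singular value of $\Fee_S$, so we need no decoupling, matrix concentration,
or change of sampling model. Following random elimination steps through their
conditional means is an idea familiar from randomized Cholesky
methods~\cite{KS16,CETW25}; Kyng and Sachdeva~\cite{KS16} also stop the
process when an invariant fails.

The constant $2$ in Theorem~\ref{thm:B} needs a comment. For $V$ disjoint from
$S$, the estimates in~\cite[Sec.~V]{Gap} give
$\dim W_{S\cup V}\geq s+\abs{V}/(2\rho)$, but~\cite[Cor.~15]{Gap} records the
last term as $2\abs{V}/\rho$. That bound is false, since it exceeds $m$ when
$V$ is the complement of $S$.%
\footnote{The intermediate result~\cite[Thm.~16]{Gap} also fails as printed.
For $N=2m+1$ and $s=1$, it asserts that the $N-1$ atoms outside $S=\{a\}$
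cannot represent a generic multiple of $\atom_a$. These atoms span
$\mathbb{C}^m$ because $\rho\Id-\atom_a\atom_a^*$ is positive definite. Such
frames exist: for a large prime $N\equiv 3 \pmod 4$, the rows of the Fourier
matrix indexed by the quadratic residues give $\mu=\sqrt{N+1}/(N-1)$.}
Everything that the original argument does deliver follows from
Lemma~\ref{lem:span} in one line; see~\eqref{eqn:easy}. To reach the stated
constant, we add one short greedy argument (Lemma~\ref{lem:greedy}). It is a
weighted variant of the container method of Kleitman and Winston~\cite{KW82}
and Sapozhenko~\cite{Sap87}; see~\cite{Sam15} for a survey.

\section{All or Nothing}

A set of atoms either represents every signal in $W_S$ or almost none of them.
This observation, which also underlies~\cite{CR06,Cond,Gap}, is our only use
of genericity.

\begin{lemma}\label{lem:generic}
Let $\bm{u}$ be a generic signal over $S$. Almost surely, every set $T$ that
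represents $\bm{u}$ satisfies $W_S\subset W_T$.
\end{lemma}

\begin{IEEEproof}
If $W_S\not\subset W_T$, then $\{\bm{x}:\Fee_S\bm{x}\in W_T\}$ is a proper
subspace of $\mathbb{C}^S$, so it has measure zero. There are finitely many
sets $T$.
\end{IEEEproof}

Call $T$ a \emph{rival} of $S$ if $W_S\subset W_T$ and $S\not\subset T$. By
Lemma~\ref{lem:generic}, it remains to show that rivals are large.

\section{Two Scalar Tools}

The lemmas in this section are used only for Theorem~\ref{thm:B}.

\subsection{A Tail Bound}

The first is the standard Chernoff bound for adapted sequences. We write
$\Expect_{i-1}$ for expectation conditional on the first $i-1$ steps.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_s$ be an adapted sequence with $0\leq X_i\leq b$ and
$\Expect_{i-1}X_i\leq q$. If $h\geq 4sq$, then
$$
\Prob{X_1+\dots+X_s\geq h}\leq \mathrm{e}^{-h/(2b)}.
$$
\end{lemma}

\begin{IEEEproof}
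Since $\mathrm{e}^x\leq 1+2x$ on $[0,1]$, we have
$\Expect_{i-1}\mathrm{e}^{X_i/b}\leq\mathrm{e}^{2q/b}$. Iterate this bound and
apply Markov's inequality to see that the probability is at most
$\mathrm{e}^{(2sq-h)/b}$.
\end{IEEEproof}

\subsection{A Greedy Cover}

Let $(p_{ij})$ be a symmetric $N\times N$ matrix with entries in $[0,\tau]$
whose rows sum to one, and put $p(A,B)=\sum_{i\in A,\,j\in B}p_{ij}$. To each
list $F=(i_1,\dots,i_\ell)$ of indices, with repetition allowed, attach the
set
$$
C(F)=\{j: p_{i_1j}+\dots+p_{i_\ell j}\geq\tau\}.
$$
The $\ell$ rows have total mass $\ell$, so $\abs{C(F)}\leq\ell/\tau$.

\begin{lemma}\label{lem:greedy}
For each set $V$ of indices, there is a list $F$ of length at most
$16\tau\abs{V}$ such that
$$
\abs{V\cap C(F)}\geq p(V,V)-\abs{V}/8.
$$
\end{lemma}

\begin{IEEEproof}
Start with the empty list. While some $i$ satisfies
$p(\{i\},V\setminus C(F))\geq 1/8$, charge $p_{ij}$ to each
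$j\in V\setminus C(F)$ and then append $i$ to $F$. An index belongs to $C(F)$
once its charges reach $\tau$, so it is charged at most $2\tau$ overall. Each
step charges at least $1/8$ in total, so there are at most $16\tau\abs{V}$
steps. At the end, $p(V,V\setminus C(F))\leq\abs{V}/8$. Also,
$p(V,V\cap C(F))\leq\abs{V\cap C(F)}$ because the columns sum to one. Add
these two inequalities.
\end{IEEEproof}

\section{The Gap under Strong Incoherence}\label{sec:strong}

Each atom of $S$ that a rival omits creates a linear dependency, and each
dependency costs one unit of squared Frobenius norm.

\begin{thm}\label{thm:strong}
Every rival $T$ of a set $S$ satisfies
$$
\abs{S\cup T}>\mu^{-1}\sqrt{\abs{S\setminus T}}.
$$
\end{thm}

\begin{IEEEproof}
Put $R=S\cup T$, $r=\abs{R}$, and $n=\abs{S\setminus T}$. Since $W_R=W_T$, the
kernel of $\Fee_R$ has dimension at least $r-\abs{T}=n$. So the Hermitian
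matrix $\bm{H}=\Fee_R^*\Fee_R-\Id$ has the eigenvalue $-1$ at least $n$ times.
Its diagonal is zero and its other entries have modulus at most $\mu$, whence
$$
n\leq\fnorm{\bm{H}}^2\leq r(r-1)\mu^2<r^2\mu^2.
$$
Take square roots.
\end{IEEEproof}

With Lemma~\ref{lem:generic}, this is the uncertainty
principle~\cite[Cor.~11]{Gap}. The case $S\cap T=\emptyset$ is
Theorem~\ref{thm:A}.

The finer overlap bound~\cite[Thm.~9]{Gap} takes one more observation. The
other $t=\abs{T}$ eigenvalues of $\bm{H}$ sum to $n$, so
$\fnorm{\bm{H}}^2\geq n+n^2/t=nr/t$. Therefore
$n(1-t\mu^2)\leq t(t-1)\mu^2$.

\section{The Gap under Weak Incoherence}\label{sec:weak}

From now on, assume~\eqref{eqn:hyp} and $N>2m$. The matrix $\Fee\Fee^*$ has
norm $\rho$ and trace $N=\rho m$, so
\begin{equation}\label{eqn:tight}
\sum\nolimits_j\atom_j\atom_j^*=\rho\,\Id.
\end{equation}
Set $\eta=1/(48\log N)$. Since $\log N\geq 1$ and $\mathrm{c}=10^{-4}$,
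\begin{equation}\label{eqn:numbers}
\begin{gathered}
\mu\leq\eta\leq 1/48,\qquad \mu^{-2}\geq 1536\log N,\\
16s/m\leq\min\{\eta,\,1/256\}.
\end{gathered}
\end{equation}

Draw the elements $a_1,\dots,a_s$ of $S$ one at a time, uniformly and without
replacement. Write $S_i=\{a_1,\dots,a_i\}$ and $\Proj_i=\Proj_{S_i}$, with
$\Proj_0=\bm{0}$. Say that time $i$ is \emph{good} if all earlier times are
good and
$$
\norm{\Proj_i\atom_j}^2\leq\eta
\quad\text{for every $j\notin S_i$}.
$$
Time $0$ is good. Let $G$ be the event that time $s$ is good. On $G$, no drawn
atom lies in the span of its predecessors, so $S$ is linearly independent.

\begin{lemma}\label{lem:span}
The random set $S$ has two properties.
\begin{enumerate}
\item The event $G$ fails with probability at most $N^{-2}$.
\item If $U$ is a fixed subspace of dimension at most $d$, then
$$
\Prob{G\text{ and }\dim(U\cap W_S)\geq d/256}\leq\mathrm{e}^{-d/512}.
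$$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Define $\bm{\Delta}_i=\Proj_i-\Proj_{i-1}$ if time $i-1$ is good, and
$\bm{\Delta}_i=\bm{0}$ otherwise. In the first case, put
$\bm{Q}=\Id-\Proj_{i-1}$. Then $\norm{\bm{Q}\atom_{a_i}}^2\geq 1-\eta\geq1/2$,
and the Gram--Schmidt step reads
\begin{equation}\label{eqn:step}
\bm{\Delta}_i
=\frac{\bm{Q}\atom_{a_i}\atom_{a_i}^*\bm{Q}}{\norm{\bm{Q}\atom_{a_i}}^2}
\preceq 2\,\bm{Q}\atom_{a_i}\atom_{a_i}^*\bm{Q}
\end{equation}
in the semidefinite order. Given the past, $a_i$ is uniform on at least $N/2$
indices, so~\eqref{eqn:tight} gives
$\Expect_{i-1}\atom_{a_i}\atom_{a_i}^*\preceq(2/m)\Id$. Hence, in both cases,
\begin{equation}\label{eqn:drift}
\Expect_{i-1}\bm{\Delta}_i\preceq(4/m)\,\Id.
\end{equation}

1) Fix $j$. Let $X_i=\atom_j^*\bm{\Delta}_i\atom_j$ if $j\notin S_i$, and let
$X_i=0$ otherwise. By~\eqref{eqn:drift}, $\Expect_{i-1}X_i\leq 4/m$. If
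$X_i\neq0$, then time $i-1$ is good, and $j$ and $a_i$ are distinct indices
outside $S_{i-1}$. Consequently,
$$
\abs{\atom_j^*\bm{Q}\atom_{a_i}}
\leq\mu+\norm{\Proj_{i-1}\atom_j}\norm{\Proj_{i-1}\atom_{a_i}}
\leq 2\eta,
$$
and~\eqref{eqn:step} yields $X_i\leq 8\eta^2$. This is the key point: while
the squared projections stay below $\eta$, they move in steps of order
$\eta^2$. Lemma~\ref{lem:tail} and~\eqref{eqn:numbers} give
$$
\Prob{X_1+\dots+X_s\geq\eta}\leq\mathrm{e}^{-1/(16\eta)}=N^{-3}.
$$
If $i$ is the first time that is not good, then some $j\notin S_i$ has
$X_1+\dots+X_i=\norm{\Proj_i\atom_j}^2>\eta$. A union bound over $j$ proves
the first claim.

2) Let $\bm{E}$ be the orthogonal projector onto $U$, and let
$Y_i=\trace(\bm{E}\bm{\Delta}_i)$. Each $\bm{\Delta}_i$ is an orthogonal
projector of rank at most one, so $0\leq Y_i\leq 1$. By~\eqref{eqn:drift},
$\Expect_{i-1}Y_i\leq 4d/m$. On $G$,
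$$
Y_1+\dots+Y_s=\trace(\bm{E}\Proj_S)\geq\dim(U\cap W_S).
$$
Apply Lemma~\ref{lem:tail} with $h=d/256$, as~\eqref{eqn:numbers} permits.
\end{IEEEproof}

The first claim already produces a gap. Suppose that $G$ holds and that $T$ is
a rival of $S$. Then $\bm{\Pi}=\Proj_T-\Proj_S$ is an orthogonal projector of
rank at most $\abs{T}-s$, and $\norm{\bm{\Pi}\atom_j}^2\geq1-\eta$ for each
$j$ in $V=T\setminus S$. Sum over $V$ and use~\eqref{eqn:tight} to get
\begin{equation}\label{eqn:easy}
(1-\eta)\abs{V}\leq\trace(\bm{\Pi}\Fee_V\Fee_V^*)\leq\rho\,(\abs{T}-s).
\end{equation}
This is a sparsity gap with coefficient $(1-\eta)/\rho$, which exceeds the
coefficient $1/(2\rho)$ discussed in Section~\ref{sec:compare}.

To reach $2/\rho$, we show that the atoms of a smaller rival would correlate
heavily with each other. Many of them would then lie in a set $C(F)$ with a
short list $F$, and there are too few short lists for any of the spans
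$W_{C(F)}$ to meet $W_S$ substantially.

\begin{thm}\label{thm:weak}
With probability at least $1-3N^{-2}$, the set $S$ is linearly independent and
every rival $T$ of $S$ satisfies
\begin{equation}\label{eqn:gap}
\abs{T}>s+\frac{2}{\rho}\abs{S\setminus T}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Define $p_{ii}=0$ and $p_{ij}=\abs{\atom_i^*\atom_j}^2/(\rho-1)$ for
$i\neq j$. The rows sum to one by~\eqref{eqn:tight}, and the entries are at
most $\tau=\mu^2$ because $\rho>2$. The resulting sets $C(F)$ do not depend on
$S$.

\emph{The random step.} For each of the $N^\ell$ lists $F$ of length
$\ell\geq1$, apply Lemma~\ref{lem:span} with $U=W_{C(F)}$ and $d=\ell/\mu^2$.
By~\eqref{eqn:numbers}, $\mathrm{e}^{-d/512}\leq N^{-3\ell}$. Thus, outside an
event of probability at most $N^{-2}+\sum_{\ell\geq1}N^{-2\ell}\leq3N^{-2}$,
the event $G$ holds and
\begin{equation}\label{eqn:lists}
\dim(W_{C(F)}\cap W_S)\leq\frac{\ell}{256\mu^2}
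\end{equation}
for every list $F$ of every length $\ell$. (The case $\ell=0$ is trivial.) Fix
such an outcome.

\emph{The deterministic step.} Suppose that a rival $T$
violates~\eqref{eqn:gap}. A basis of $W_T$ chosen from $T$ is another such
rival, so we may assume that $T$ is linearly independent. Put
$V=T\setminus S$, $v=\abs{V}$, and $k=\abs{T}-s\geq0$. Then
$v-k=\abs{S\setminus T}\geq1$, and the failure of~\eqref{eqn:gap} means that
\begin{equation}\label{eqn:k}
k\leq\frac{2v}{\rho+2}.
\end{equation}
Apply Cauchy--Schwarz to the trace in~\eqref{eqn:easy}, noting that
$\fnorm{\bm{\Pi}}^2=k$:
$$
(1-\eta)^2v^2\leq k\fnorm{\Fee_V^*\Fee_V}^2
=k\,\bigl[v+(\rho-1)\,p(V,V)\bigr].
$$
By~\eqref{eqn:k} and $(1-\eta)^2\geq1-2\eta$, it follows that
$$
(\rho-1)\,p(V,V)\geq\bigl[\rho/2-\eta(\rho+2)\bigr]\,v.
$$
Use $\rho+2\leq4(\rho-1)$ and~\eqref{eqn:k} once more to obtain
\begin{align*}
\frac{p(V,V)-k}{v}
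&\geq\frac{\rho}{2(\rho-1)}-\frac{2}{\rho+2}-4\eta\\
&=\frac13+\frac{(\rho-4)^2}{6(\rho-1)(\rho+2)}-4\eta
\;\geq\;\frac14.
\end{align*}
Lemma~\ref{lem:greedy} now supplies a list $F$ of length $\ell\leq16\mu^2v$
for which $D=V\cap C(F)$ has $\abs{D}\geq k+v/8$. The subspaces $W_D$ and
$W_S$ have dimensions $\abs{D}$ and $s$, and both lie in $W_T$, which has
dimension $s+k$. Therefore,
$$
\dim(W_{C(F)}\cap W_S)\geq\abs{D}-k\geq v/8.
$$
But~\eqref{eqn:lists} bounds the same dimension by $v/16$. Since $v\geq1$,
this is a contradiction.
\end{IEEEproof}

Together with Lemma~\ref{lem:generic}, Theorem~\ref{thm:weak} establishes the
overlap condition~\cite[Eqn.~(17)]{Gap} for every $T$ that omits an atom of
$S$. When $T$ is disjoint from $S$, we have $\abs{S\setminus T}=s$, and
Theorem~\ref{thm:B} follows.

\end{document}
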